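# Obstructions to Nonuniform Learnability

Claude

*Autonomous unpublished manuscript*

Benedek and Itai proved that the nonuniformly learnable concept classes are the countable unions of classes of finite VC-dimension. Here this theorem is supplied with an exact obstruction. A class with a Borel parametrization is shown to be nonuniformly learnable by a measurable learner if and only if it does not shatter an infinite configuration called a *web*. Either one such learner learns every concept $c$ from $O((k(c)+\log(1/\delta))/\varepsilon)$ examples, or each has a target on which its worst-case error is at least $\frac12$ at every sample size. The countable union criterion does not separate these cases: the translates of a single discrete set of rationals satisfy it, yet defeat every universally measurable learner. Over a countable domain all learners are measurable and webs reduce to trees. There, for arbitrary classes, even an arbitrarily slow rate with distribution-dependent constants implies nonuniform learnability.

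## 1. INTRODUCTION

In the PAC model of Valiant [22], a learner must approximate an unknown concept from random labeled examples, whatever their distribution. Blumer *et al.* [5] showed that one sample size serves all the concepts of a class precisely when its VC-dimension is finite. Benedek and Itai [3] let the sample size vary with the target. Their main theorem identifies the classes learnable in this way with the countable unions of classes of finite dimension.

This theorem leaves two questions. The first is what makes a class unlearnable. In the uniform model, failure is certified by large shattered sets, whereas the nonuniform criterion asks us to refute every possible decomposition. An infinite shattered set does so, by a lemma of Ben-David, but Shelah showed that such a set need not exist (both results are reported in [3]).

The second question is whether the learner can be taken to be measurable. The learners of [3] are arbitrary functions, and the decomposition may be produced by the axiom of choice. Later treatments, such as [6], require learners to be at least universally measurable.

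We answer the two questions together. In Section 4 we prove that a class with a Borel parametrization has a measurable nonuniform learner if and only if it shatters no web. Equivalently, the pieces of some decomposition must themselves have Borel parametrizations. We also give a criterion for arbitrary classes over arbitrary measurable spaces, with no well-behavedness assumption. Section 5 shows that any advantage over random guessing, at one sample size for each concept, yields a sample complexity of optimal order.

The condition on the pieces cannot be dropped. In Section 6 we exhibit a class of translates on the real line which is learnable in the sense of [3], but on which no universally measurable learner beats random guessing.

Section 7 treats countable domains, where our notion of learnability coincides with that of [3]. Here the obstruction is a tree. Moreover, the necessary condition of [3] follows from a much weaker hypothesis: a rate of convergence whose constants may depend on the distribution as well as on the concept.

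The sufficiency of the countable union criterion was found independently by Linial *et al.* [18], and related models were classified in [2]. The strongest form of the theorem known to us is due to Hanneke, Moran, and Thiessen [12], who show that every nonuniformly learnable class admits a linear rate. The criterion there remains that of [3]. Bousquet *et al.* [6] use infinite trees to characterize *universal* learning rates, and show that their model is incomparable with the nonuniform one. Our trees are a variant of theirs, but we shall see that trees do not suffice over uncountable domains. The measurability counterexamples of [5, 7] exhibit a bad consistent learner, while ours excludes all measurable learners.

Several of our tools are borrowed. The web is modeled on the graph $G_0$ of Kechris, Solecki, and Todorcevic [16]; hypergraph versions appear in [14, 17, 23]. Our construction of a web adapts the classical proofs of the $G_0$-dichotomy by Miller [19] and Bernshteyn [4]. Functions that name a forbidden pattern are used in [6], and their computable version in [8, 21]. The upper bound combines the predictor of [13], the martingale method of Aden-Ali *et al.* [1], and standard holdout selection. The optimal bound for a single class of finite dimension is due to Hanneke [11]. Thus the main contributions of this paper are the obstruction, the counterexample, and the results for countable domains.

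## 2. DEFINITIONS

Let $R$ be a $\sigma$-algebra over a set $X$. A *concept class* is a nonempty set $C\subseteq R$. We identify sets with their indicators, and write $c(\mathbf x)=(c(x_1),\dots,c(x_n))$ for $\mathbf x\in X^n$. Put $Q_n=\{0,1\}^n$ and $[n]=\{1,\dots,n\}$. The class $C$ *shatters* $Y\subseteq X$ if all subsets of $Y$ have the form $c\cap Y$ with $c\in C$. The *VC-dimension* $\dim(C)$ is the supremum of the sizes of the finite shattered sets.

A *learner* $f$ assigns a hypothesis $f(S)\subseteq X$ to each labeled sample $S\in(X\times\{0,1\})^l$, $l\ge1$. It is *measurable* if $(S,x)\mapsto f(S)(x)$ is measurable in the product $\sigma$-algebra for each $l$. Hypotheses need not belong to $C$, but see Corollary 1.

For a target $c$ and a distribution $D$, the *error* of $h$ is $\operatorname{er}(h)=D(h\oplus c)$. Let $e_f(c,D,l)$ be the expected error of $f$ on $l$ independent examples drawn from $D$ and labeled by $c$, and let
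$$\bar e_f(c,l)=\sup_D e_f(c,D,l).$$

*Nonuniform learnability.* The learner $f$ *nonuniformly learns* $C$ if $\bar e_f(c,l)\to0$ as $l\to\infty$, for every $c\in C$. By Markov's inequality, this is equivalent to the formulation with $\varepsilon$ and $\delta$ in [3].

*Measurable dimension.* A *witness of order $n$* is a measurable function $g:X^n\to Q_n$. A concept $c$ *avoids* $g$ if $c(\mathbf x)\ne g(\mathbf x)$ for all $\mathbf x\in X^n$. The *measurable dimension* $\operatorname{mdim}(C)$ is the least $d$ such that some witness of order $d+1$ is avoided by all $c\in C$, or $\infty$ if there is none. Without the word "measurable" this would define $\dim(C)$. Hence $\dim(C)\le\operatorname{mdim}(C)$.

A witness of order $k$ can be *padded* to any order $n\ge k$, by applying it to the first $k$ points and appending zeros. A concept that avoids a witness also avoids its paddings.

*Suslin classes.* Suppose that $X$ is a Polish (separable, completely metrizable) space and $R$ consists of its Borel sets. We call $C$ a *Suslin class* if $C=\{c_\theta:\theta\in\Theta\}$, where $\Theta$ is Polish and $\{(\theta,x):x\in c_\theta\}$ is Borel. This is the usual "image admissible Suslin" condition [6, 9]. For $A\subseteq\Theta$, put $C_A=\{c_\theta:\theta\in A\}$.

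*Webs.* Let
$$T_n=Q_1\times\dots\times Q_n,\qquad \Omega=\prod_{m\ge1}Q_m,\qquad \Omega_{>n}=\prod_{m>n}Q_m,$$
with the product topologies. The set $T_0$ contains only the empty sequence, and juxtaposition denotes concatenation. Fix $s_n\in T_{n-1}$, $n\ge1$, so that every member of $\bigcup_mT_m$ is a prefix of $s_n$ for infinitely many $n$.

A *web* is a sequence of continuous maps $\xi_n:\Omega_{>n}\to X^n$, $n\ge1$. The class $C$ *shatters* the web if for every $\omega\in\Omega$ there is a $c\in C$ such that
$$c(\xi_n(z))=u\qquad\text{whenever }\ \omega=s_nuz,\quad u\in Q_n,\quad z\in\Omega_{>n}.\tag{1}$$
Thus, each time $\omega$ passes through a sequence $s_n$, its next block dictates the labels of $n$ points. The location of these points may depend on all the later blocks.

EXAMPLE 1. A class that shatters an infinite set shatters a web: take the $\xi_n$ to be constant, with values that list disjoint finite subsets of that set. This applies to the open subsets of $(0,1)$. They form a Suslin class, parametrized by sets of rational intervals.

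## 3. PREVIOUS RESULTS

THEOREM 1 [3]. *A class $C$ is nonuniformly learnable by a function with values in $C$ if and only if it is a countable union of classes of finite VC-dimension.*

The proof of sufficiency assumes that the classes in the union are well behaved in the sense of [5]. Suslin classes, and all classes over a countable domain, are well behaved.

We shall use the following facts. The last four concern Polish spaces. *Analytically measurable* means measurable in the $\sigma$-algebra generated by the analytic sets.

**(a)** For a well-behaved class of dimension at most $d$, any learner that returns a concept of the class consistent with the sample needs only $O((d\log(1/\varepsilon)+\log(1/\delta))/\varepsilon)$ examples [5]. If the dimension is $d\ge2$, $\varepsilon\le\frac18$, and $\delta\le\frac1{100}$, every learner needs $\Omega((d+\log(1/\delta))/\varepsilon)$ examples in the worst case [5, 10].

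**(b)** Let $V\subseteq Q_t$ shatter no $d+1$ coordinates, and join two members of $V$ when they differ in exactly one coordinate. This graph has an orientation with all out-degrees at most $d$ [13].

**(c)** Borel images of analytic sets are analytic. Two disjoint analytic sets can be separated by a Borel set. More generally, finitely many analytic sets with empty intersection have Borel supersets with empty intersection [15, 14.4, 14.7, 28.5].

**(d)** Every Borel set has a Polish topology that refines its inherited topology and has the same Borel sets [15, 13.1].

**(e)** Analytically measurable sets are universally measurable and have the Baire property. A set with the Baire property is either meager or comeager in some nonempty open set [15, 8.26, 21.6, 21.10].

**(f)** Every Borel relation contains the graph of an analytically measurable function with the same domain [15, 18.1].

## 4. A NECESSARY AND SUFFICIENT CONDITION FOR MEASURABLE LEARNABILITY

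THEOREM 2. *For every concept class $C$ the following are equivalent:*

1. *Some measurable learner nonuniformly learns $C$.*
2. *There is a measurable learner $f$ such that every $c\in C$ has an $l$ with $\bar e_f(c,l)<\frac12$.*
3. *$C$ is a countable union of classes of finite measurable dimension.*
4. *There are a measurable learner and positive integers $k(c)$, $c\in C$, such that for all $c\in C$, all $D$, and all $\varepsilon,\delta\in(0,1)$, the error is less than $\varepsilon$ with probability greater than $1-\delta$ whenever*
$$l\ \ge\ \frac{125}{\varepsilon}\Bigl(k(c)+\ln\frac3\delta\Bigr).$$

*If $C$ is a Suslin class, these are also equivalent to:*

5. *$C$ is a countable union of Suslin classes of finite VC-dimension.*
6. *$C$ shatters no web.*

*Proof.* Clearly $4\Rightarrow1\Rightarrow2$. Under condition 2, each concept avoids one of the countably many witnesses of Lemma 1 below, so $2\Rightarrow3$. The implication $3\Rightarrow4$ is proved in Section 5.

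Lemma 2 gives $3\Rightarrow6$. For a Suslin class, Lemma 4 and fact (d) give $6\Rightarrow5$. Finally, Lemma 3, applied to each class in the union, gives $5\Rightarrow3$. ▮

The first lemma is the usual no-free-lunch argument, arranged as in [21] to produce a witness.

LEMMA 1. *For every measurable learner $f$ and all $l,n\ge1$, there is a witness $g_{l,n}$ of order $n$ which is avoided by every $c\in R$ satisfying*
$$\bar e_f(c,l)<\frac12-\frac l{2n}.$$

*Proof.* For $\mathbf x\in X^n$ and $u\in Q_n$, define
$$L(\mathbf x,u)=\frac1{n^{l+1}}\sum_{i_0,\dots,i_l\in[n]}
\bigl|f\bigl((x_{i_1},u_{i_1}),\dots,(x_{i_l},u_{i_l})\bigr)(x_{i_0})-u_{i_0}\bigr|.$$
A summand with $i_0\notin\{i_1,\dots,i_l\}$ has average $\frac12$ over $u$. Such summands form a fraction $(1-1/n)^l\ge1-l/n$ of the total. Hence $\max_uL(\mathbf x,u)\ge\frac12-\frac l{2n}$.

Let $g_{l,n}(\mathbf x)$ be the lexicographically first maximizer; this is a measurable function of $\mathbf x$. Suppose that $c(\mathbf x)=g_{l,n}(\mathbf x)$, and let $D$ be the distribution of $x_i$ for a uniform $i\in[n]$. Then $e_f(c,D,l)=L(\mathbf x,c(\mathbf x))\ge\frac12-\frac l{2n}$. ▮

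LEMMA 2. *If $C$ shatters a web, then for every countable family of witnesses some $c\in C$ avoids none of them.*

*Proof.* Let $g$ be a witness of order $k$, and let $g^{(n)}$ be its padding to order $n$. Consider the Borel set
$$G_g=\{s_nuz:\ n\ge k,\ z\in\Omega_{>n},\ u=g^{(n)}(\xi_n(z))\}.$$
We claim that $G_g$ is comeager. Otherwise, by (e), its complement is comeager among the extensions of some finite sequence, and hence among the extensions of some $s_n$ with $n\ge k$. For each $u\in Q_n$, the set $\{z:s_nuz\notin G_g\}$ is then comeager in $\Omega_{>n}$. Choose $z$ in all these $2^n$ sets. Taking $u=g^{(n)}(\xi_n(z))$ gives a contradiction.

Consequently, comeagerly many $\omega$ belong to $G_g$ for every $g$ in the family. Let $c$ satisfy (1) for one such $\omega$. For each $g$, the concept $c$ fails to avoid some padding of $g$, so it fails to avoid $g$. ▮

In the next two lemmas, $C=\{c_\theta:\theta\in\Theta\}$ is a Suslin class.

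LEMMA 3. *Let $A\subseteq\Theta$ be analytic, and suppose that $C_A$ shatters no $n$ points. Then there is a Borel set $B\supseteq A$ with $\operatorname{mdim}(C_B)<n$.*

*Proof.* The sets
$$P_u=\{\mathbf x\in X^n:c_\theta(\mathbf x)=u\text{ for some }\theta\in A\},\qquad u\in Q_n,$$
are analytic and have empty intersection. By (c), they have Borel supersets $P'_u$ with empty intersection. Let $g(\mathbf x)$ be the first $u$ with $\mathbf x\notin P'_u$. Then $g$ is a witness avoided by all of $C_A$.

The set $\{\theta:c_\theta(\mathbf x)=g(\mathbf x)\text{ for some }\mathbf x\}$ is analytic and disjoint from $A$. By (c), it is disjoint from some Borel $B\supseteq A$. All of $C_B$ avoids $g$. ▮

LEMMA 4. *If $\Theta$ is not a countable union of Borel sets $B$ with $\dim(C_B)<\infty$, then $C$ shatters a web. If $X$ is countable, the maps of this web can be chosen constant.*

*Proof.* We shall obtain the web as a limit of finite configurations. For $m\ge1$, let
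$$W_m=\bigl\{((\theta_u)_{u\in Q_m},\mathbf x)\in\Theta^{Q_m}\times X^m:\ c_{\theta_u}(\mathbf x)=u\text{ for all }u\bigr\}.$$
This set is Borel. Give it a complete metric for the finer topology provided by (d), and fix a complete metric on $\Theta$.

An *$n$-frame* $p$ consists of

- parameters $\theta_t(p)\in\Theta$, for $t\in T_n$, and
- tuples $\mathbf x_{m,r}(p)\in X^m$, for $1\le m\le n$ and $r\in Q_{m+1}\times\dots\times Q_n$,

subject to the requirement
$$w_{m,r}(p):=\bigl((\theta_{s_mur}(p))_{u\in Q_m},\ \mathbf x_{m,r}(p)\bigr)\in W_m .$$
For $m=n$, the sequence $r$ is empty. The $n$-frames form a Borel subset $F_n$ of a finite product of Polish spaces, and $F_0=\Theta$.

For $n\ge1$, $p\in F_n$, and $v\in Q_n$, define $p^v\in F_{n-1}$ by
$$\theta_t(p^v)=\theta_{tv}(p),\qquad \mathbf x_{m,r}(p^v)=\mathbf x_{m,rv}(p).$$
Conversely, frames $p^v\in F_{n-1}$, $v\in Q_n$, and a tuple $\mathbf x\in X^n$ combine into an $n$-frame $p$ with $\mathbf x_{n,\emptyset}(p)=\mathbf x$, provided that
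$$c_{\theta_{s_n}(p^v)}(\mathbf x)=v\qquad\text{for all }v\in Q_n.\tag{2}$$

Call a subset of $\Theta$ *small* if it is a countable union of Borel sets $B$ with $\dim(C_B)<\infty$. Call $H\subseteq F_n$ *large* if, for every small set, $H$ contains a frame with no parameter in that set. Large sets are nonempty, and $F_0$ is large by hypothesis. We need two properties.

*(i) If a countable union is large, then one of its members is large.* Otherwise, choose for each member a small set containing a parameter of each of its frames. The union of these small sets is small and contains a parameter of every frame in the union, a contradiction.

*(ii) If $H\subseteq F_{n-1}$ is Borel and large, then so is*
$$H^+=\{p\in F_n:p^v\in H\text{ for all }v\in Q_n\}.$$
It is clearly Borel. Given a small set $B$, let $H_B$ be the Borel set of frames in $H$ with no parameter in $B$. The set $A=\{\theta_{s_n}(p):p\in H_B\}$ is analytic. If $C_A$ shattered no $n$ points, Lemma 3 would put $A$ inside a small set $B'$. Every frame of $H$ would then have a parameter in $B\cup B'$, which is impossible. So $C_A$ shatters $n$ points, and there are $\mathbf x\in X^n$ and frames $p^v\in H_B$ satisfying (2). They combine into a member of $H^+$ with no parameter in $B$. This proves (ii).

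Now choose recursively large Borel sets $H_0\subseteq F_0$ and $H_n\subseteq H_{n-1}^+$ such that the image of $H_n$ under each of the maps $\theta_t$ and $w_{m,r}$ has diameter at most $2^{-n}$. This is possible because at each stage there are only finitely many such maps, and they are Borel maps into separable metric spaces. Their domain therefore splits into countably many Borel pieces that meet the diameter bound, and by (i) and (ii) one piece is large. If $X$ is countable, we also require $\mathbf x_{n,\emptyset}$ to be constant on $H_n$.

For $t\in T_n$ and $r\in Q_{m+1}\times\dots\times Q_n$, put
$$U_t=\theta_t(H_n),\qquad V_{m,r}=w_{m,r}(H_n).$$
These sets are nonempty. Since $H_{n+1}\subseteq H_n^+$, we have $U_{tv}\subseteq U_t$ and $V_{m,rv}\subseteq V_{m,r}$.

By completeness, as $t$ ranges over the prefixes of $\omega\in\Omega$, the closures of the $U_t$ meet in a single point $\theta(\omega)$. Likewise, as $r$ ranges over the prefixes of $z\in\Omega_{>m}$, the closures of the $V_{m,r}$ in $W_m$ meet in a single point $w_m(z)\in W_m$. The diameter bounds make $w_m$ continuous. Let $\xi_m(z)$ be the $X^m$-component of $w_m(z)$. The maps $\xi_m$ are continuous, and for countable $X$ they are constant.

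It remains to verify (1). Let $\omega=s_muz$. For $n\ge m$, pick $p_n\in H_n$, and let $r_n$ be the prefix of $z$ in $Q_{m+1}\times\dots\times Q_n$. Then $w_{m,r_n}(p_n)\to w_m(z)$ in $W_m$, and therefore in each coordinate. The $u$th parameter of $w_{m,r_n}(p_n)$ is $\theta_{s_mur_n}(p_n)$, which tends to $\theta(\omega)$. Thus the $u$th parameter of $w_m(z)$ is $\theta(\omega)$. Since $w_m(z)\in W_m$, we obtain $c_{\theta(\omega)}(\xi_m(z))=u$. ▮

The learners of [3] return members of the class. This requirement can be met as well.

COROLLARY 1. *A Suslin class $C$ is nonuniformly learnable by an analytically measurable learner with values in $C$ if and only if it shatters no web.*

*Proof.* Analytically measurable sets are closed under Borel preimages and have the Baire property. Hence the proofs of Lemmas 1 and 2 apply to analytically measurable learners and witnesses. This gives necessity.

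Conversely, by Lemma 4, $\Theta$ is a union of Borel sets $B_i$ with $d_i=\dim(C_{B_i})<\infty$. Finite unions preserve finite dimension, so we may take the $B_i$ increasing. Let $i(l)\to\infty$ so slowly that $d_{i(l)}\le\sqrt l$ for large $l$. Given $l$ examples, use (f) to select $\theta\in B_{i(l)}$ with $c_\theta$ consistent with them, and return $c_\theta$. If there is no such $\theta$, return a fixed concept. Every target eventually lies in the Suslin class $C_{B_{i(l)}}$, so by (a) the expected error tends to zero uniformly in $D$. ▮

*Remark 1.* Lemma 1 remains true when $f(S)(x)\in[0,1]$ is the probability of predicting 1. Thus randomization does not enlarge the family of learnable classes in Theorem 2.

## 5. THE NUMBER OF EXAMPLES

We now prove $3\Rightarrow4$. The first lemma follows the method of [1]. We give the proof because our learner has access only to a witness and must be measurable. Throughout this section, $a=1-1/e$.

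LEMMA 5. *Let $g$ be a witness of order $k$, and let $m\ge1$. There is a measurable rule that produces a hypothesis $h$ from $2m$ examples such that, for every $D$ and every target avoiding $g$,*
$$\mathbf E\exp\bigl(m\operatorname{er}(h)/7\bigr)\le e^{2k}.$$

*Proof.* For $\mathbf x\in X^t$, let
$$V(\mathbf x)=\{y\in Q_t:(y_{i_1},\dots,y_{i_k})\ne g(x_{i_1},\dots,x_{i_k})\text{ for all }i_1,\dots,i_k\in[t]\}.$$
This set shatters no $k$ coordinates, and it contains $c(\mathbf x)$ if $c$ avoids $g$. Consider nonnegative weights on the ordered pairs of adjacent members of $V(\mathbf x)$ such that
$$w(y,y')+w(y',y)=1,\qquad \sum_{y'}w(y,y')\le k.$$
By (b), these weightings form a nonempty compact convex set. Let $w$ be its unique member of least Euclidean norm. By uniqueness, permuting the coordinates of $\mathbf x$ permutes both $V(\mathbf x)$ and $w$ accordingly.

Given the labels of $x_1,\dots,x_{t-1}$, let $y^0,y^1\in Q_t$ be their completions by 0 and by 1. Predict the label of $x_t$ as follows:

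1. If exactly one completion lies in $V(\mathbf x)$, predict its last bit. If neither does, predict 0.
2. If both do, predict 1 exactly when $w(y^0,y^1)>\frac12$.

The prediction is determined by the labels and finitely many values of $g$, so it is measurable. It is also symmetric in the $t-1$ examples. A mistake requires $w(c(\mathbf x),y')\ge\frac12$, where $y'$ is the other completion. Hence, if each point of $\mathbf x$ is predicted from the other $t-1$, there are at most $2k$ mistakes.

Draw $x_1,\dots,x_{2m}$ independently from $D$. For $m<t\le2m$, let $p_t$ be the error of the hypothesis built from the first $t-1$ examples, and let $Z_t$ indicate that this hypothesis errs on $x_t$. The variable $Y_t=\exp(Z_{t+1}+\dots+Z_{2m})$ is symmetric in $x_1,\dots,x_t$. Averaging over their permutations gives $\mathbf E[Z_tY_t]\le(2k/t)\,\mathbf EY_t$. Since $e^{Z_t}\le1+2Z_t$, it follows that $\mathbf E[e^{Z_t}Y_t]\le(1+4k/m)\,\mathbf EY_t$. Iterating,
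$$\mathbf E\exp\Bigl(\sum_tZ_t\Bigr)\le e^{4k}.\tag{3}$$
On the other hand, $\mathbf E[e^{-Z_t}\mid x_1,\dots,x_{t-1}]=1-ap_t\le e^{-ap_t}$. Therefore
$$\mathbf E\exp\Bigl(\sum_t(ap_t-Z_t)\Bigr)\le1.\tag{4}$$
By (3), (4), and the Cauchy–Schwarz inequality, $\mathbf E\exp(\frac a2\sum_tp_t)\le e^{2k}$. Let $h$ be the majority vote of the $m$ hypotheses, with ties resolved as 0. Then $\operatorname{er}(h)\le\frac2m\sum_tp_t$, and the lemma follows from $a/4>1/7$. ▮

*Proof of $3\Rightarrow4$.* By padding, condition 3 gives witnesses $g_1,g_2,\dots$, with $g_j$ of order $j$, such that each $c\in C$ avoids some $g_{k(c)}$. On $l\ge3$ examples, the learner sets $m=\lfloor l/3\rfloor$ and proceeds as follows:

1. For each $j$, obtain $h_j$ from $g_j$ and the first $2m$ examples by Lemma 5.
2. Let $M_j$ be the number of mistakes of $h_j$ on the next $m$ examples.
3. Return $h_J$, where $J$ is the least index minimizing $M_j+j$.

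Only indices $j\le m+1$ can be chosen, and the learner is measurable.

Fix $c$ and $D$, put $k=k(c)$, and let $\lambda>0$. Given the first $2m$ examples, $M_j$ is binomial, so conditionally on them
$$\mathbf Ee^{-M_j}\le e^{-am\operatorname{er}(h_j)},\qquad \mathbf Ee^{M_j}\le e^{(e-1)m\operatorname{er}(h_j)}.$$
By Markov's inequality, Lemma 5, and $\sum_{j\ge1}e^{-j}<1$, the following hold together with probability greater than $1-3e^{-\lambda}$:
$$\begin{aligned}
am\operatorname{er}(h_j)&\le M_j+j+\lambda\quad\text{for all }j,\\
M_k&\le(e-1)m\operatorname{er}(h_k)+\lambda,\\
m\operatorname{er}(h_k)&\le7(2k+\lambda).
\end{aligned}$$
On this event,
$$M_J+J+\lambda\le M_k+k+\lambda\le7(e-1)(2k+\lambda)+k+2\lambda\le40a(k+\lambda),$$
and hence
$$\operatorname{er}(h_J)\le\frac{M_J+J+\lambda}{am}\le\frac{40(k+\lambda)}m.\tag{5}$$
Take $\lambda=\ln(3/\delta)$. If $l\ge125(k+\lambda)/\varepsilon$, then $m>l/3-1>40(k+\lambda)/\varepsilon$, as required. ▮

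The construction loses only an absolute constant on each individual concept. It also lets the learner decide when to stop, without the logarithmic overhead of [3, Remark 1].

COROLLARY 2. *Let $f$ be a measurable learner, and suppose that $\bar e_f(c,l(c))\le\frac14$ for every $c\in C$. Then condition 4 holds with $k(c)=2l(c)+1$. Moreover, there is an algorithm which, given $\varepsilon$ and $\delta$, with probability greater than $1-\delta$ halts after $O((l(c)+\ln(1/\delta))/\varepsilon)$ examples and returns a hypothesis of error less than $\varepsilon$.*

*Proof.* In the construction above, use the witness $g_{l,2l+1}$ of Lemma 1 at order $2l+1$, and arbitrary witnesses at the other orders. The first assertion follows because $\frac14<\frac12-\frac l{4l+2}$.

For the second, run stages $i=0,1,\dots$ on fresh examples, with $\lambda_i=2^i\ln(6/\delta)$ and $m_i=\lceil81\lambda_i/\varepsilon\rceil$. The middle term of (5) is computed from the sample; halt when it is less than $\varepsilon$. Since $\sum_i3e^{-\lambda_i}<\delta$, with probability greater than $1-\delta$ inequality (5) holds at every stage. In that case the output has error less than $\varepsilon$, and the algorithm halts no later than the first stage with $\lambda_i\ge k(c)$. At that stage $\lambda_i\le\max\{\lambda_0,2k(c)\}$. Summing the geometric series of sample sizes gives the bound. ▮

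*Remark 2.* The order of this bound cannot be improved in general. For a Suslin class of dimension $d\ge2$, Lemmas 3 and 5 allow $l(c)=O(d)$ for all $c$, and the bound then matches the lower bound in (a).

## 6. A COUNTABLE UNION THAT NO MEASURABLE LEARNER CAN LEARN

THEOREM 3. *There is a set $A\subseteq\mathbb Q$, with finitely many points in each bounded interval, such that the Suslin class*
$$C=\{\theta+A:\theta\in\mathbb R\}\cup\{\emptyset\}$$
*has the following properties:*

1. *$C$ is a countable union of classes of VC-dimension at most one, and it is nonuniformly learnable by a function with values in $C$.*
2. *For every universally measurable learner $f$ and Lebesgue-almost every $\theta\in[0,1]$, we have $\bar e_f(\theta+A,l)\ge\frac12$ for all $l$.*

*Proof.* The numbers $b_{n,i}=n(n-1)/2+i$, for $n\ge1$ and $i\in[n]$, list the positive integers without repetition. For $u\in Q_n$, put $r_n(u)=\sum_{i=1}^nu_i2^{-b_{n,i}}\in[0,1)$. Define
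$$A=\{b_{n,i}-r_n(u):\ n\ge1,\ i\in[n],\ u\in Q_n,\ u_i=1\}.$$
Every bounded interval contains finitely many points of $A$. Thus the relation $x-\theta\in A$ is closed, and $C$ is a Suslin class. The number $b_{n,i}-r_n(u)$ determines $n$, $i$, and $u$, so
$$b_{n,i}-r_n(u)\in A\iff u_i=1.\tag{6}$$

1\. Let $V$ contain one point from each coset of $\mathbb Q$ in $\mathbb R$, and let $q_1,q_2,\dots$ enumerate $\mathbb Q$. For each $j$, the sets $v+q_j+A$, $v\in V$, are pairwise disjoint. Together with $\emptyset$, they form a class of dimension at most one. These classes cover $C$.

To learn $C$, return $\emptyset$ if the sample has no positive example. Otherwise, its first positive example lies in $v+\mathbb Q$ for a unique $v\in V$. Return $v+q_i+A$ for the least $i$ consistent with the sample, or $\emptyset$ if there is no such $i$.

The target $\emptyset$ is learned exactly. For the target $v+q_j+A$, the output is consistent with the sample and belongs to a fixed list of $j+1$ concepts. Which of them is returned is a Borel function of the sample points. Hence, for every $D$, the probability of error at least $\varepsilon$ is defined and is at most $(j+1)(1-\varepsilon)^l$.

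2\. Universally measurable sets are closed under Borel preimages, so the proof of Lemma 1 gives universally measurable functions $g_{l,n}$. A concept $c$ with $\bar e_f(c,l)<\frac12$ for some $l$ avoids one of them. It therefore suffices to show that, for a fixed universally measurable $g:\mathbb R^k\to Q_k$, the concept $\theta+A$ avoids $g$ only for a null set of $\theta\in[0,1]$.

Choose $\theta$ uniformly in $[0,1]$, and cut its binary expansion into blocks $\omega_n\in Q_n$. The blocks are independent and uniform, and $\theta=\sum_nr_n(\omega_n)$. Put
$$x_{n,i}(\omega)=b_{n,i}+\sum_{m\ne n}r_m(\omega_m).\tag{7}$$
These points do not depend on $\omega_n$. By (6), the concept $\theta+A$ gives $(x_{n,1},\dots,x_{n,n})$ the labels $\omega_n$.

Take $n=kN$, and split these points into $N$ consecutive groups of size $k$. Conditionally on all blocks other than $\omega_n$, the labels of each group equal the value of $g$ on that group with probability $2^{-k}$, independently for different groups. So the event that $\theta+A$ avoids $g$ is contained in an event of probability $(1-2^{-k})^N$. Now let $N\to\infty$. ▮

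*Remark 3.* Theorem 3 does not contradict Theorem 1, whose learners need not be measurable. It shows that Theorem 1 becomes false when they are required to be, even for Suslin classes.

*Remark 4.* The class of Theorem 3 shatters the web $\xi_n(z)=(x_{n,i}(s_n0^nz))_{i\in[n]}$ given by (7). It shatters no web of constant maps. Indeed, such a web uses only countably many points, and only countably many translates of $A$ meet them. The web would thus be shattered by a countable subclass. This contradicts Lemma 2, because each concept $c$ avoids the witness $1-c$. So the dependence on $z$ in the definition of a web is necessary.

## 7. CLASSES OF LANGUAGES

In this section $X$ is countable, for instance $X=\{0,1\}^*$, and $R=2^X$. All learners and witnesses are now measurable, so $\operatorname{mdim}=\dim$. By Theorems 1 and 2, our notion of nonuniform learnability is exactly that of [3].

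*Trees.* A *tree* assigns a tuple $\mathbf x_t\in X^n$ to each $t\in T_{n-1}$, $n\ge1$. The class $C$ *shatters* the tree if for every $\omega\in\Omega$ there is a $c\in C$ with
$$c(\mathbf x_{\omega_1\dots\omega_{n-1}})=\omega_n\qquad\text{for all }n.$$
These are the VCL trees of [6], except that a single concept must realize an entire infinite branch, rather than each of its finite parts. The distinction matters: the finite languages have an infinite VCL tree, but they are nonuniformly learnable.

THEOREM 4. *For every class $C$ over a countable domain, the following are equivalent:*

1. *$C$ is nonuniformly learnable.*
2. *There are a learner $f$ and, for each $c\in C$, a sequence $\rho_c(l)\to0$ such that for every $D$ we have $e_f(c,D,l)\le\rho_c(l)$ for all $l\ge l_0(c,D)$.*

*If $C$ is a Suslin class, these are also equivalent to:*

3. *$C$ shatters no tree.*

*Proof.* For $1\Rightarrow2$, take $\rho_c(l)=\bar e_f(c,l)$.

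For $2\Rightarrow1$, we argue as in the Banach–Steinhaus theorem. The distributions on $X$ form a complete metric space under the $\ell^1$-distance, and $e_f(c,D,l)$ is continuous in $D$. For a fixed $c$, this space is covered by the closed sets
$$\Delta_N=\{D:e_f(c,D,l)\le\rho_c(l)\text{ for all }l\ge N\}.$$
By Baire's theorem, some $\Delta_N$ has an interior point $D_0$. We may take $D_0$ to have finite support $S$ and rational weights. For a sufficiently small rational $\eta\in(0,1)$, the set $\Delta_N$ contains $(1-\eta)D_0+\eta D$ for every $D$. Choose $l\ge N$ with $\rho_c(l)<\eta/4$. Then
$$e_f\bigl(c,(1-\eta)D_0+\eta D,l\bigr)<\eta/4\qquad\text{for all }D.\tag{8}$$

Partition $C$ according to the value of $(D_0,\eta,l,c\cap S)$. There are countably many parts, and we claim that each has dimension less than $|S|+2l$. Otherwise, some part shatters a set $Y$ of $2l$ points outside $S$. For each labeling $u$ of $Y$, choose a concept $c_u$ in that part which realizes $u$. Let $D$ be uniform on $Y$.

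Any $l$ points drawn from $(1-\eta)D_0+\eta D$ lie in $S\cup Y$ and miss at least $l$ points of $Y$, each of mass $\eta/(2l)$. The concepts $c_u$ agree on $S$. Hence, at each missed point, the learner errs for exactly half of the labelings $u$. The expected error, averaged over $u$, is thus at least $\eta/4$, contrary to (8). This proves the claim, and Theorem 2 gives condition 1.

For the last assertion, by Theorem 2 and Lemma 4, it suffices to show that $C$ shatters a tree exactly when it shatters a web of constant maps. A shattered tree gives the shattered web $\xi_n=\mathbf x_{s_n}$.

Conversely, let $C$ shatter the constant web $(\xi_n)$. We assign an integer $n(t)\ge k$ to each $t\in T_{k-1}$, starting with $n(\emptyset)=1$. Given $n(t)$ and $u\in Q_k$, extend $u$ by zeros to $\bar u\in Q_{n(t)}$, and choose $n(tu)>n(t)$ so that $s_{n(tu)}$ extends $s_{n(t)}\bar u$. Let $\mathbf x_t$ consist of the first $k$ entries of $\xi_{n(t)}$. As $t$ ranges over the prefixes of $\omega\in\Omega$, the sequences $s_{n(t)}$ increase to some $\omega'\in\Omega$. A concept that satisfies (1) for $\omega'$ realizes the branch $\omega$ of the tree. ▮

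The equivalence of conditions 1 and 3 is closely related to Solecki's theorem on covering analytic sets by closed sets [20], since taking the pointwise closure of a class preserves its dimension.

*Remark 5.* Condition 2 holds whenever $e_f(c,D,l)\le K(c,D)\rho(l)$ for some positive $\rho(l)\to0$, however slowly; take $\rho_c=\sqrt\rho$. By Theorem 2, any such bound can be improved to $O(k(c)/l)$, uniformly in $D$. Convergence without a rate is not enough, since memorizing the sample achieves it for every class over a countable domain. Countability is also needed: [6, Example 2.7] gives a class with exponential distribution-dependent rates that is not nonuniformly learnable.

Our last example shows that trees are a more general obstruction than infinite shattered sets, and that the Suslin assumption cannot be omitted.

EXAMPLE 2. Let $X=\{(t,i):n\ge1,\ t\in T_{n-1},\ i\in[n]\}$. For $\omega\in\Omega$, let
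$$c_\omega=\{(\omega_1\dots\omega_{n-1},i):n\ge1\text{ and the }i\text{th bit of }\omega_n\text{ is }1\}.$$
The Suslin class $C_\Omega$ shatters the tree $\mathbf x_t=((t,1),\dots,(t,n))$, so it is not nonuniformly learnable. Distinct concepts have finite intersection, so it shatters no infinite set.

Let $Z\subseteq\Omega$ be a Bernstein set, that is, a set that meets every uncountable compact set and contains none. By the proof of Lemma 2, for any countable family of witnesses, comeagerly many $\omega$ give concepts $c_\omega$ that avoid none of them. A comeager set contains an uncountable compact set and hence meets $Z$. Thus $C_Z$ is not nonuniformly learnable.

Suppose that $C_Z$ shatters a tree. Consider the uncountable compact set of branches $\alpha$ with $\alpha_n\in\{1^n,01^{n-1}\}$ for all $n$. The entries of each tuple in a shattered tree are distinct, so each such branch requires infinitely many points to be positive. It is therefore realized by exactly one $c_\omega$, and this $\omega$ lies in $Z$. The resulting pairs $(\alpha,\omega)$ form a compact set, and distinct branches give distinct $\omega$. Its projection is an uncountable compact subset of $Z$, a contradiction. So $C_Z$ is unlearnable but shatters no tree.

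## 8. CONCLUSIONS

For Suslin classes, a shattered web has been shown to be the only obstruction to nonuniform learning by a measurable learner. In its absence, the number of examples has optimal order and the learner can tell when to stop. A decomposition into classes of finite VC-dimension does not by itself provide a measurable learner. Over countable domains, the obstruction applies to the original notion of Benedek and Itai, and any distribution-dependent rate already implies learnability. We have not found an exact obstruction for the wider family of universally measurable learners over uncountable domains. Theorem 3 shows that the countable union criterion fails for them as well.

## REFERENCES

1. I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy, Optimal PAC bounds without uniform convergence, *in* "Proceedings, 64th FOCS," 2023.
2. S. Ben-David, G. M. Benedek, and Y. Mansour, A parameterization scheme for classifying models of PAC learnability, *Inform. and Comput.* **120** (1995), 11–21.
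3. G. M. Benedek and A. Itai, Nonuniform learnability, *J. Comput. System Sci.* **48** (1994), 311–323.
4. A. Bernshteyn, expository note on the proof of the $G_0$-dichotomy.
5. A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth, Learnability and the Vapnik–Chervonenkis dimension, *J. Assoc. Comput. Mach.* **36** (1989), 929–965.
6. O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff, A theory of universal learning, *in* "Proceedings, 53rd STOC," 2021; arXiv:2011.04483.
7. M. J. de Arruda Campos, G. Fernandes, and V. de Oliveira Rodrigues, A Borel concept class of VC dimension one with a non-PAC consistent learner in ZFC, arXiv:2608.30246.
8. V. Delle Rose, A. Kozachinskiy, C. Rojas, and T. Steifer, Find a witness or shatter: The landscape of computable PAC learning, *in* "COLT 2023."
9. R. M. Dudley, A course on empirical processes, *in* Lecture Notes in Mathematics, Vol. 1097, Springer-Verlag, Berlin, 1984.
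10. A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant, A general lower bound on the number of examples needed for learning, *Inform. and Comput.* **82** (1989), 247–261.
11. S. Hanneke, The optimal sample complexity of PAC learning, *J. Mach. Learn. Res.* **17**, No. 38 (2016), 1–15.
12. S. Hanneke, S. Moran, and M. Thiessen, Marginal-nonuniform PAC learnability, *in* "NeurIPS 2025."
13. D. Haussler, N. Littlestone, and M. Warmuth, Predicting $\{0,1\}$-functions on randomly drawn points, *Inform. and Comput.* **115** (1994), 248–292.
14. J. He, G. Ma, and Y. Peng, Dichotomies for compatibility in Borel posets, arXiv:2612.46543.
15. A. S. Kechris, "Classical Descriptive Set Theory," Springer-Verlag, New York, 1995.
16. A. S. Kechris, S. Solecki, and S. Todorcevic, Borel chromatic numbers, *Adv. Math.* **141** (1999), 1–44.
17. D. Lecomte, A dichotomy characterizing analytic digraphs of uncountable Borel chromatic number in any dimension, *Trans. Amer. Math. Soc.* **361** (2009), 4181–4193.
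18. N. Linial, Y. Mansour, and R. Rivest, Results on learnability and the Vapnik–Chervonenkis dimension, *Inform. and Comput.* **90** (1991), 33–49.
19. B. D. Miller, The graph-theoretic approach to descriptive set theory, *Bull. Symbolic Logic* **18** (2012), 554–575.
20. S. Solecki, Covering analytic sets by families of closed sets, *J. Symbolic Logic* **59** (1994), 1022–1031.
21. T. F. Sterkenburg, On characterizations of learnability with computable learners, *in* "COLT 2022."
22. L. G. Valiant, A theory of the learnable, *Comm. ACM* **27** (1984), 1134–1142.
23. M. Xiao, Borel chain conditions of Borel posets, arXiv:2107.04250.
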